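# Nearly Tight Lower Bounds for Level Set Estimation at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In level set estimation, a learner uses noisy, adaptively chosen evaluations of a function $f$ to find the points where it exceeds a threshold. The instance-dependent upper and lower bounds of Mason et al. (2022) differ by a factor $1+B^2/\sigma^2$, where $B$ bounds $f$ and $\sigma^2$ is the noise variance. We close this gap for every compact, convex, symmetric function class, including misspecified kernel classes. Our lower bound says that a learner who already knows each value of $f$ to within half its distance from the threshold still needs enough samples to estimate an arbitrary function in the class, from scratch, to within a constant multiple of those distances. The bound loses only logarithmic factors, uniformly in $\sigma$, and an elimination algorithm matches it up to that constant multiple. We prove the same for implicit level sets when a point of the set has nearly the smallest gap. Examples show that at low noise the algorithm of Mason et al. can be exponentially suboptimal, oracle designs can be quadratically suboptimal, and no lower bound stated at a single function can be matched.

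## 1 Introduction

Level set estimation is the task of deciding where an unknown function lies above a threshold. Suppose an engineer wants to know which settings of a device keep it above a safety margin, and each evaluation is a long simulation. Such measurements are expensive but accurate. How many are needed?

The answer is largely known when measurements are inaccurate. Mason et al. (2022) give a lower bound of order $\sigma^2\rho$ for linear functions, where $\rho$ is the value of an experimental design problem. Their algorithm MELK uses about $(B^2+\sigma^2)\rho$ samples. As the noise shrinks, the lower bound tends to zero and the upper bound does not.

Neither bound is correct in that regime. The lower bound compares two functions at a time, and one accurate measurement separates two functions. The remaining difficulty is that the unknown part of $f$ acts as noise of its own. The upper bound charges $B^2$ for this on every sample, which can be far too much.

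We show that the right quantity at every noise level is the cost of *adaptive regression* to an accuracy proportional to the gaps. The main step converts an algorithm that is fast only near one function into an estimator for the whole class. We state the problem and review earlier work, then treat explicit and implicit thresholds, and end with examples.

### 1.1 Problem statement

Let $\mathcal X$ be finite. Let $\mathcal F\subseteq[-B,B]^{\mathcal X}$ be a known compact convex class with $\mathcal F=-\mathcal F$. The main example is the misspecified kernel class
$$\{f:\ \|f\|_\infty\le B,\ \ \|f-\langle\theta,\phi(\cdot)\rangle\|_\infty\le h\text{ for some }\|\theta\|\le R\}.$$
Sampling $x$ returns $f(x)$ plus independent Gaussian noise of known variance $\sigma^2>0$. Algorithms may be adaptive and randomized. The letters $c,C$ denote positive absolute constants. **In particular, they never depend on $\sigma$.**

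**Explicit Level Set Estimation:** Given $\alpha\in[-B,B]$ and a tolerance $\beta\in[0,2B]$, return $\widehat G$ with $\{f\ge\alpha\}\subseteq\widehat G\subseteq\{f\ge\alpha-\beta\}$.

**Implicit Level Set Estimation:** Given $\epsilon\in(0,1)$, return $G_\epsilon(f)=\{x:f(x)\ge(1-\epsilon)\max f\}$.

An algorithm is *PAC-$\delta$* if, for every function in $\mathcal F$, it stops with a wrong answer with probability at most $\delta$. In each problem, $\Delta_{\min}>0$ denotes the smallest of the gaps defined below, and
$$J=\lceil\log_2(4B/\Delta_{\min})\rceil,\qquad L=\log(2|\mathcal X|J).$$

## 2 Related Works

Gotovos et al. (2013) and Bogunovic et al. (2016) analyze Gaussian process methods through the information gain. Mason et al. (2022) obtain instance-dependent bounds from the designs of Fiez et al. (2019) and the estimator of Camilleri et al. (2021). Degenne et al. (2020) attain optimality as $\delta\to0$. The lower bounds in this line use the change of measure of Kaufmann et al. (2016), and they are proportional to $\sigma^2$. Chen et al. (2017) prove moderate-confidence bounds for unit-variance arms, and Ma and Scarlett (2026) prove worst-case regret bounds for general kernels. Implicit thresholds are studied for independent arms by Mason et al. (2020) and Al Marjani et al. (2022), and in an additive linear version by Li et al. (2025).

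The closest antecedent of our lower bound is in information-based complexity. For deterministic algorithms with exact data on a symmetric convex class, computing the sup norm is as hard as uniform approximation (Wasilkowski, 1984; Novak, 1988). That argument uses a function vanishing at all the sampled points, so it fails for randomized algorithms. Krieg et al. (2024) compare randomized and deterministic approximation, with a polynomial loss in the error that is unavoidable (see also Kunsch and Wnuk, 2024). Krieg (2026) studies the comparison for optimization. Our Theorem 6 is a randomized, noisy counterpart of the deterministic equivalence, with logarithmic losses.

We borrow several ideas. Simchowitz et al. (2018) state lower bounds for adaptive sampling over a neighborhood of the true function. Spending an entropy budget under a prior is due to Russo and Van Roy (2016), and Bubeck et al. (2015) combine it with minimax duality. Independence of inputs given a transcript is standard in communication complexity (Bar-Yossef et al., 2004). Our main example combines the sketches of Alon et al. (1999) with the two-stage allocation over blocks of Heinrich (2023).

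## 3 Explicit Level Set Estimation

The gap of a point is $\Delta_f(x)=\max\{|f(x)-\alpha|,\beta\}$. For widths $\tau:\mathcal X\to(0,\infty]$, the *regression complexity* $N(\tau)$ is the least $n$ for which some procedure with $n$ adaptive samples returns $\hat g$ with
$$\mathbb P_g\big(|\hat g(x)-g(x)|>\tau(x)\big)\le1/4\qquad\text{for all }g\in\mathcal F,\ x\in\mathcal X.$$

For orientation, suppose that $\mathcal X$ spans $\mathbb R^d$ and $\mathcal F$ consists of linear functions. For a distribution $\lambda$ on $\mathcal X$, put $A(\lambda)=\sum_x\lambda_xxx^\top$, and let
$$\rho(\tau)=\min_\lambda\max_x\frac{\|x\|^2_{A(\lambda)^{-1}}}{\tau(x)^2}.$$
If $z\sim\lambda$ has response $y$, then $x^\top A(\lambda)^{-1}zy$ is unbiased for $g(x)$. Its second moment is at most $(B^2+\sigma^2)\|x\|^2_{A(\lambda)^{-1}}$. Chebyshev's inequality gives
$$N(\tau)\le\lceil4(B^2+\sigma^2)\rho(\tau)\rceil.\tag{1}$$
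So the guarantee of MELK is the cost of one particular regression method. We show that the cost of the best regression method cannot be avoided.

Define the neighborhood
$$\mathcal U(f)=\{g\in\mathcal F:\ |g(x)-f(x)|\le\Delta_f(x)/2\text{ for all }x\}.$$
Its members have the same gaps as $f$ up to a factor of two. Let $T^*(f)$ be the least $n\ge1$ for which some PAC-$0.05$ algorithm stops within $n$ samples, with probability at least $0.95$, under every $g\in\mathcal U(f)$. This algorithm may be designed with full knowledge of $f$.

**Theorem 1.** *For every $\sigma>0$ and every $f\in\frac12\mathcal F$,*
$$T^*(f)\ \ge\ \frac{c\,N(1600\,\Delta_f)}{JL^4}.$$

**Remark.** The theorem also bounds expected stopping times. If a PAC-$0.05$ algorithm has $\mathbb E_gT\le t$ throughout $\mathcal U(f)$, then $T^*(f)\le\lceil20t\rceil$ by Markov's inequality. No factor $\log(1/\delta)$ can be added uniformly in $\sigma$, because one sample per point succeeds with probability tending to one as $\sigma\to0$.

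The proof is in Appendices B and C. Its idea is as follows. Let an adversary draw a function together with a hidden point at which our estimate will be scored. Suppose the posterior mean is biased at that point, and average $O(L)$ independent copies of the residual. The average is small everywhere, but it is large at the hidden point if all copies share that point. A level set algorithm tells these two cases apart, so its samples carry information about the hidden point. Only $O(L)$ bits are there to be learned, so the bias must soon disappear.

### 3.1 Algorithm

Algorithm 1 keeps the elimination scheme of MELK and replaces its design and estimator by an optimal regression procedure.

> **Algorithm 1: CREAM (Classification by Regression, Elimination And Medians)**
>
> Set $\mathcal A_1=\mathcal X$ and $\gamma_t=B2^{-t}$. For $t=1,2,\dots$, while $\mathcal A_t\neq\emptyset$ and $4\gamma_t>\beta$:
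>
> 1. Let $\tau_t=\gamma_t$ on $\mathcal A_t$ and $\tau_t=\infty$ elsewhere.
> 2. Run a procedure attaining $N(\tau_t)$ independently $r_t=\lceil8\log(2t^2|\mathcal X|^2/\delta)\rceil$ times. Let $\hat f(x)$ be the median estimate.
> 3. Reject each $x\in\mathcal A_t$ with $\hat f(x)<\alpha-\gamma_t$.
> 4. Set $\mathcal A_{t+1}=\{x\in\mathcal A_t:|\hat f(x)-\alpha|\le\gamma_t\}$.
>
> Return the points that were never rejected.

**Computational Considerations.** CREAM serves to show that Theorem 1 is tight. We do not claim that step 2 is efficient for every class. In the main example of Section 5, a simple two-stage estimator suffices.

### 3.2 Optimal sample complexity for explicit level set estimation

**Theorem 2.** *For every $f\in\mathcal F$, with probability at least $1-\delta$, CREAM returns a correct set after*
$$T\le Jr_J\,N(\Delta_f/4)$$
*samples. If $T^*_+(f)$ denotes $T^*(f)$ for the dilated class $6400\,\mathcal F$, then on the same event*
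$$T\le C\,T^*_+(f)\,J^2L^4\log(2|\mathcal X|J/\delta).$$

Thus one algorithm, which knows nothing about $f$, competes at every noise level with the best algorithm designed for the neighborhood of $f$. The competitor must be correct on a class larger by a constant factor. If halving the widths increases $N$ by at most a constant factor, Theorems 1 and 2 match up to logarithms on the same class.

**Remark.** Some constant between the widths in the two theorems is necessary. Let $\mathcal F$ be the Euclidean unit ball of $\mathbb R^{\mathcal X}$, with $B=2$, $\alpha=3/2$, $\beta=0$ and $f=0$. The empty set is always correct, so $T^*(f)=1$. Yet $N(\Delta_f/4)\ge|\mathcal X|/2$, since an estimator must distinguish $0$ from each basis vector.

**Contrast with Existing Approaches.** By (1), Theorem 2 recovers the linear guarantee of MELK. Section 5 shows that it can be exponentially smaller. It also shows that $T^*(f)$ can exceed $\sigma^2\rho(\Delta_f)$ by an arbitrary factor.

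## 4 Implicit Level Set Estimation

Following Mason et al. (2022), we work with the differences $D_g(x,x')=g(x)-(1-\epsilon)g(x')$. A point $x$ lies in $G_\epsilon(g)$ exactly when $D_g(x,x')\ge0$ for all $x'$. Fix a maximizer $x_*$ of $f$, and define
$$\Delta_f(x,x')=\max\{|D_f(x,x')|,\,|D_f(x,x_*)|\},\qquad \Delta_+=\min_{x\in G_\epsilon(f)}D_f(x,x_*).$$
So $\Delta_+$ is the smallest gap inside the level set, which we assume is nonempty.

The functions with a given implicit level set need not form a convex set, since different points $x'$ can witness that $x$ is excluded. The next lemma shows that a point just inside the level set limits this freedom.

**Lemma 1.** *If $G_\epsilon(f+v)=G_\epsilon(f-v)=G_\epsilon(f)$, then $|D_v(x,x')|\le3\Delta_f(x,x')+4\Delta_+$ for all $x,x'$.*

*Proof.* For $x\in G_\epsilon(f)$ we have $D_f(x,x')\pm D_v(x,x')\ge0$, so $|D_v(x,x')|\le D_f(x,x')$.

Put $d_g(x')=(1-\epsilon)(g(x_*)-g(x'))$, so that $D_g(x,x')=D_g(x,x_*)+d_g(x')$. Apply the previous bound at a point attaining $\Delta_+$, once with $x'$ and once with $x_*$. This gives $|d_v(x')|\le2\Delta_++d_f(x')$.

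Now let $x\notin G_\epsilon(f)$ and $a=-D_f(x,x_*)>0$. For each sign there is an $x'$ with
$$0>D_{f\pm v}(x,x')\ge-a-2\Delta_+\pm D_v(x,x_*).$$
Hence $|D_v(x,x_*)|\le a+2\Delta_+$. For any $x'$ we get $|D_v(x,x')|\le a+4\Delta_++d_f(x')$. Finally, $d_f(x')=D_f(x,x')+a$. ∎

Let $N_\epsilon(\tau)$ be the regression complexity of estimating each $D_g(x,x')$ to within $\tau(x,x')$. Define $T^*_\epsilon(f)$ as before, using the neighborhood $\{g\in\mathcal F:|D_g-D_f|\le\Delta_f/2\text{ on all pairs}\}$. Every function in it has the same level set as $f$, with gaps at least half as large.

**Theorem 3.** *For every $\sigma>0$ and every $f\in\frac12\mathcal F$ with $\Delta_+\le2\Delta_{\min}$,*
$$T^*_\epsilon(f)\ \ge\ \frac{c\,N_\epsilon(1600\,\Delta_f)}{JL^4}.$$

### 4.1 Algorithm

As in the MILK algorithm of Mason et al. (2022), we eliminate pairs. Run CREAM with $\mathcal A_1=\mathcal X\times\mathcal X$, estimating $D_f$ on the active pairs. If $\hat D(x,x')>\gamma_t$, remove the pair $(x,x')$. If $\hat D(x,x')<-\gamma_t$, reject $x$ and remove every pair whose first entry is $x$. When no pair remains, return the points never rejected.

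### 4.2 Theoretical Guarantees

**Theorem 4.** *For every $f\in\mathcal F$, with probability at least $1-\delta$, this algorithm returns $G_\epsilon(f)$ after at most $Jr_J\,N_\epsilon(\Delta_f/4)$ samples.*

**Comparison with the Lower Bound.** When $\Delta_+\le2\Delta_{\min}$, Theorems 3 and 4 match in the same sense as Theorems 1 and 2. The last example in Section 5 shows that Theorem 3 fails without such a condition.

**Contrast with Existing Results.** In the linear case, the argument for (1) gives $N_\epsilon(\Delta_f/4)\le\lceil64(B^2+\sigma^2)H^{\mathrm{MILK}}\rceil$, where $H^{\mathrm{MILK}}$ is the complexity term of Mason et al. (2022). Their upper and lower bounds treat excluded points differently, even when $\sigma\ge B$. Theorem 3 gives a condition under which pairwise comparisons are nearly optimal for every class.

## 5 Examples

**Independent linear models with a shared norm bound.** Let $m\ge1$, let $k\ge4$ be a power of two, and let $k^{-1/2}\le R\le1$. Let $V$ be a list of $k^4$ vectors in $\{\pm1\}^k$ such that a uniform draw has four-wise independent, unbiased coordinates. To build it, evaluate all polynomials of degree at most three on the field with $k$ elements, and map half the field to $+1$ and half to $-1$ (Joffe, 1974). Set
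$$\mathcal X=[m]\times V,\qquad f_\theta(j,v)=\langle\theta_j,v\rangle,\qquad\mathcal F=\{f_\theta:\|\theta\|_2\le R,\ \|f_\theta\|_\infty\le1\}.$$
Take $B=1$ and $\alpha=\beta=1/50$. This is a well-specified linear problem of dimension $mk$, and $L$ is of order $\log(mk)$.

**Theorem 5.** *Let $H=m+kR^2+mk\sigma^2$.*

1. *$cH/L\le T^*(0)\le CLH$, and $N(\Delta_0/4)\le CLH$.*
2. *If $T^*(0)$ is restricted to algorithms whose sampling locations do not depend on the responses, it is at least $c\,mkR^2/L$. This holds for any estimator and stopping rule.*
3. *For each $g\in\mathcal F$, some PAC-$0.05$ algorithm has $\mathbb E_gT\le CL(m+mk\sigma^2)$.*

The Kiefer–Wolfowitz theorem gives $\rho(\Delta_0)=2500\,mk$. Ignoring logarithms, the comparison at $f=0$ is as follows.

| Quantity | Samples |
|---|---|
| Lower bound expression $\sigma^2\rho$ | $mk\sigma^2$ |
| Optimum, attained by CREAM | $m+kR^2+mk\sigma^2$ |
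| Any design fixed in advance | at least $mkR^2$ |
| MELK | $mk(1+\sigma^2)$ |

For $\sigma^2\le1/k$, three conclusions follow.

- **MELK can be improved exponentially.** Take $m=1$ and $R=k^{-1/2}$. At constant confidence CREAM uses $O(\log^2k)$ samples, while MELK draws $\Omega(k)$ in its first round. Regularization does not help (Appendix E).
- **An oracle design can be improved quadratically.** Take $m=k$ and $R=1$. The optimum is $O(k\log k)$, while a design chosen with knowledge of the gaps needs $\Omega(k^2/\log k)$.
- **The neighborhood in Theorem 1 is necessary.** Take $m=R=1$. Each function is solved in $O(\log k)$ samples by an algorithm tuned to it, so a lower bound at a single function cannot exceed $O(\log k)$. Yet every algorithm needs $\Omega(k/\log k)$ samples somewhere in $\mathcal U(0)$.

**An implicit problem with three points.** Let $\epsilon=1/2$, $\sigma=1$ and $\mathcal X=\{e_1,e_2,z\}\subset\mathbb R^2$, where $z=(\frac12-\eta)\frac{e_1+e_2}2$ and $\eta>0$ is small. Let $\mathcal F$ consist of the linear functions with $\|\theta\|_2\le4$, and let $f$ have $\theta=(1,1)$. Then $\Delta_f(z,e_1)=\eta$. Estimating $D_g(z,e_1)$ to within $1600\eta$ distinguishes $\theta=0$ from $\theta=C\eta e_2$, so $N_\epsilon(1600\Delta_f)\ge c/\eta^2$. Also $H^{\mathrm{MILK}}\ge\|z-e_1/2\|_2^2/\eta^2\ge1/(8\eta^2)$.

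Nevertheless, $T^*_\epsilon(f)\le C$. If the four values $D_g(e_i,e_j)$ are positive, then $\theta_1,\theta_2>0$ and $g(z)<\frac12\max_i\theta_i$. In that case $G_\epsilon(g)=\{e_1,e_2\}$. Throughout the neighborhood of $f$, these four values are at least $1/4$. So estimate them to within $1/10$ with confidence $0.99$, and return $\{e_1,e_2\}$ if all estimates exceed $1/8$. Otherwise run the algorithm of Section 4.1 with $\delta=0.01$. The guarantee of MILK can therefore be improved by an unbounded factor, even at unit noise.

## 6 Conclusion

At every noise level, finding an explicit level set near a known function is nearly as hard as estimating an unknown function to an accuracy proportional to the gaps. The same holds for implicit level sets when a point of the set has nearly the smallest gap. At low noise this complexity can be far from both bounds given by experimental design.

## A Impacts and Limitations

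The quantity $N$ is a minimax value, and we give no closed form for it in general. We have not optimized the constants or the logarithmic powers. Unlike MELK, our algorithms assume Gaussian noise and a known class, including the misspecification level. We do not determine the implicit complexity when $\Delta_+\gg\Delta_{\min}$.

## B From tests to estimators

Let $\ell_1,\dots,\ell_M$ be linear functionals on $\mathbb R^{\mathcal X}$, forming a family closed under negation. Define the seminorm $\|u\|=\max_w\ell_w(u)$. Assume that $\|u\|\le2^J$ on $\mathcal F$, and put $L_0=\log(100MJ)$.

The *record* of a procedure consists of its internal randomness, sampling locations and responses. A *test of size $n$* is a procedure that takes $n$ samples of an unknown function $u$ and has the following property. For every $\bar u$ with $\|\bar u\|\ge25$, there is an event $E$, determined by the record, such that:

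- **(T1)** $\mathbb P_u(E)+\mathbb P_{-u}(E)\ge0.9$ for all $u\in\mathcal F$ with $\|u\|\le1$.
- **(T2)** $\mathbb P_u(E)\le0.05$ for all $u\in\mathcal F$ with $\|u-\bar u\|\le1$.

The event may depend on $\bar u$. The procedure may not.

**Theorem 6.** *If a test of size $n$ exists, then some procedure with at most $CnJL_0^4$ samples returns $\hat g$ with $\mathbb P_g(\|\hat g-g\|\le1600)\ge0.99$ for every $g\in\mathcal F$.*

Set $b=800$ and $K=\lceil2b^2L_0\rceil$. In the next two lemmas, $s\ge2b$, and $\mathcal K\subseteq\mathcal F$ is nonempty, compact and convex, with diameter at most $s$ in $\|\cdot\|$.

**Lemma 2 (bias yields information).** *Let $(g,W)$ have a known, finitely supported law on $\mathcal K\times[M]$, with*
$$\mathbb E\,\ell_W(g-\mathbb Eg)\ge s/16.\tag{2}$$
*Then there is a procedure that takes $n$ samples of $g$, does not see $W$, and produces data $Z$ with mutual information $I(W;Z)\ge1/(144K^2)$.*

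*Proof.* **The procedure.** Put $(g_1,W_1)=(g,W)$. The procedure draws independent copies $(g_i,W_i)$ for $2\le i\le K$. It also draws independent copies $g_1',\dots,g_K'$ of $g$. It then runs the test on
$$u=\frac b{sK}\sum_{i=1}^K(g_i-g_i').$$
Since $\mathcal F$ is convex and symmetric and $s\ge2b$, we have $u\in\mathcal F$.

When the test asks for $x_t$, obtain responses $y_{i,t}=g_i(x_t)+\eta_{i,t}$ with independent Gaussian noises of variance $\sigma^2$. The response for $i=1$ is a real sample, and the others are simulated. The quantity $\frac b{sK}\sum_i(y_{i,t}-g_i'(x_t))$ equals $u(x_t)$ plus Gaussian noise of variance at most $\sigma^2$. Add independent noise to bring the variance to $\sigma^2$, and pass the result to the test.

Let $Z$ consist of the $g_i'$, the test's internal randomness, the added noise, and all $x_t$ and $y_{i,t}$. It determines the test's record. It does not include the pairs $(g_i,W_i)$.

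**The test detects a common label.** Let $p_w=\mathbb P(W=w)$. For $p_w>0$, put $a_w=\mathbb E[g\mid W=w]-\mathbb Eg$. Call $w$ *biased* if $\ell_w(a_w)\ge s/32$. Since $\ell_w(a_w)\le s$ always, (2) implies that the biased labels have total probability at least $1/32$.

Fix a biased $w$, and let $\mathbb Q=\mathbb P(\,\cdot\mid W_1=\dots=W_K=w)$. Under $\mathbb P$, the law of $u$ is symmetric. Under $\mathbb Q$, its mean is $\bar u=ba_w/s$, and $\|\bar u\|\ge b/32=25$.

Under either law, each $\ell_{w'}(u)$ is a sum of $K$ independent terms in $[-b/K,b/K]$. By Hoeffding's inequality, $u$ is farther than $1$ from its mean with probability at most $Me^{-K/(2b^2)}\le0.01$. For the event $E$ attached to $\bar u$, (T1) and (T2) now give
$$\mathbb P(E)\ge0.99\cdot0.45\ge0.44,\qquad\mathbb Q(E)\le0.06.$$
So the two laws of $Z$ are at total variation distance at least $1/3$.

**One copy carries a share of the evidence.** Given the auxiliary randomness in $Z$ and all the pairs, the responses have density
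$$\prod_{i=1}^K\ \prod_{t=1}^n\varphi_\sigma\big(y_{i,t}-g_i(x_t)\big),$$
where $\varphi_\sigma$ is the noise density. For fixed $Z$ this is a product over $i$. The pairs $(g_i,W_i)$ are therefore independent given $Z$.

By Bayes' rule, the density of $\mathbb Q_Z$ with respect to $\mathbb P_Z$ is $\prod_i\Lambda_i$, where $\Lambda_i=\mathbb P(W_i=w\mid Z)/p_w$. The joint law is symmetric in $i$, so the $\Lambda_i$ are identically distributed. Hence
$$\frac13\le\mathbb E\Big(1-\prod_i\Lambda_i\Big)_+\le\sum_i\mathbb E(1-\Lambda_i)_+=K\cdot\mathrm{TV}(\mathbb P_{Z\mid W=w},\mathbb P_Z).$$
Pinsker's inequality gives
$$I(W;Z)=\sum_wp_w\,\mathrm{KL}(\mathbb P_{Z\mid W=w}\,\|\,\mathbb P_Z)\ge\frac1{32}\cdot\frac2{9K^2}=\frac1{144K^2}.\qquad∎$$

**Lemma 3 (an estimator with small bias).** *Let $Q=\lceil2304K^2L_0\rceil$. Some procedure with at most $nQ$ samples returns $\hat g\in\mathcal K$ with $\|g-\mathbb E_g\hat g\|\le s/6$ for every $g\in\mathcal K$.*

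*Proof.* First fix a finitely supported prior on $(g,W)$. While the current posterior satisfies (2), run Lemma 2 with that posterior and condition on the resulting data. Stop when (2) fails or after $Q$ batches. Return the posterior mean of $g$, which lies in $\mathcal K$.

Let $q$ be the probability that all $Q$ batches are run. Each batch is then run with probability at least $q$. By Lemma 2 and the chain rule, the data carry at least $qQ/(144K^2)$ nats about $W$. This cannot exceed $\log M\le L_0$, so $q\le1/16$.

If we stop because (2) fails, the conditional mean of $\ell_W(g-\hat g)$ is below $s/16$. In any case it is at most $s$. Thus
$$\mathbb E\,\ell_W(g-\hat g)\le s/8.\tag{3}$$

Now let $\mathcal K_0$ be a finite net of $\mathcal K$. Consider all procedures with at most $nQ$ samples and output in $\mathcal K$. Each has a payoff vector with coordinates $\mathbb E_g\ell_w(g-\hat g)$, indexed by $(g,w)\in\mathcal K_0\times[M]$. These vectors form a bounded convex set, because procedures can be mixed. By (3) and the finite-dimensional minimax theorem, one procedure has all coordinates at most $s/7$.

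For any such procedure, the records under $g$ and $g'$ are at total variation distance at most $\sqrt{nQ}\,\|g-g'\|_\infty/(2\sigma)$. So, if the net is fine enough, every payoff on $\mathcal K\times[M]$ is at most $s/6$. This remains true after rounding the output to the net. The fineness of the net does not affect the number of samples. ∎

*Proof of Theorem 6.* Start with $\mathcal K=\mathcal F$ and $s=2^{J+1}$. While $s\ge1600$, average $\lceil72L_0\rceil$ independent runs of Lemma 3 to obtain $\bar g\in\mathcal K$. Then replace $\mathcal K$ by $\{g'\in\mathcal K:\|g'-\bar g\|\le s/4\}$ and $s$ by $s/2$. The new set is nonempty, compact and convex, and it satisfies the new diameter bound. Since outputs are rounded, only finitely many sets can arise.

Suppose that $g\in\mathcal K$ at the start of a stage. Each $\ell_w(g-\hat g)$ has mean at most $s/6$ and ranges over an interval of length at most $s$. By Hoeffding's inequality,
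$$\mathbb P(\|g-\bar g\|>s/4)\le Me^{-L_0}=\frac1{100J}.$$
There are at most $J$ stages, so $g$ survives all of them with probability at least $0.99$. Return any element of the final set. The number of samples is at most $J\lceil72L_0\rceil Qn\le CnJL_0^4$. ∎

## C Proofs for Explicit Level Set Estimation

### C.1 Lower Bound

*Proof of Theorem 1.* Use the $2|\mathcal X|$ functionals $u\mapsto\pm u(x)/\Delta_f(x)$. Then $\|u\|\le2^J$ on $\mathcal F$, and $L_0\le CL$. By Theorem 6, it suffices to build a test of size $n=T^*(f)$.

Draw a uniform sign $\varsigma$. Run an algorithm attaining $T^*(f)$ on $f+\varsigma u/2$ for at most $n$ samples. To simulate a response at $x$, take a response $y$ from $u$ and pass on $f(x)+\varsigma y/2$ plus independent Gaussian noise of variance $3\sigma^2/4$. If the algorithm stops early, take the remaining samples anywhere. Note that $f\pm u/2\in\mathcal F$ whenever $u\in\mathcal F$.

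Given $\bar u$ with $\|\bar u\|\ge25$, choose a point $x$ and a sign $\omega$ with $\omega\bar u(x)\ge25\Delta_f(x)$. Let $E$ be the event that the algorithm stops within $n$ samples and
$$\text{either}\quad\varsigma=\omega\text{ and }x\notin\widehat G,\qquad\text{or}\quad\varsigma=-\omega\text{ and }x\in\widehat G.$$

For (T1), replacing $u$ by $-u$ exchanges the two simulated functions. Both answers at $x$ are then counted for each function, so
$$\mathbb P_u(E)+\mathbb P_{-u}(E)=\tfrac12\mathbb P_{f+u/2}(T\le n)+\tfrac12\mathbb P_{f-u/2}(T\le n).$$
If $\|u\|\le1$, both functions lie in $\mathcal U(f)$, and this is at least $0.95$.

For (T2), $\|u-\bar u\|\le1$ gives $\omega u(x)\ge24\Delta_f(x)$. At $x$, the function $f+\omega u/2$ is above $\alpha$, and $f-\omega u/2$ is below $\alpha-\beta$. So $E$ implies a wrong answer and has probability at most $0.05$. ∎

### C.2 Upper Bound

*Proof of Theorem 2.* A median in round $t$ errs by more than $\gamma_t$ with probability at most $e^{-r_t/8}$. By a union bound, with probability at least $1-\delta$ this never happens at an active point. We work on that event.

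Rejected points have $f(x)<\alpha$, and all other removed points have $f(x)>\alpha$. Every $x\in\mathcal A_t$ satisfies $|f(x)-\alpha|\le4\gamma_t$. For $t=1$ this holds because $4\gamma_1=2B$, and for later rounds it follows from step 4. Any point still active at termination is therefore within $\beta$ of $\alpha$, so the output is correct.

If round $t$ is run, then $\Delta_f\le4\gamma_t$ on the nonempty set $\mathcal A_t$. Hence $t\le J$ and $\tau_t\ge\Delta_f/4$. This proves the first bound.

For the second, let $a=6400$. Averaging $a^2$ samples of $g$ and multiplying by $a$ simulates one sample of $ag$. So $N(\Delta_f/4)$ for $\mathcal F$ is at most $a^2$ times $N(1600\Delta_f)$ for $a\mathcal F$. Apply Theorem 1 to $a\mathcal F$, which changes $J$ and $L$ by at most constant factors. ∎

## D Proofs for Implicit Level Set Estimation

### D.1 Lower Bound

*Proof of Theorem 3.* Use the $2|\mathcal X|^2$ functionals $u\mapsto\pm D_u(x,x')/\Delta_f(x,x')$. Again $\|u\|\le2^J$ on $\mathcal F$, and $L_0\le CL$. Let $n=T^*_\epsilon(f)$.

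The test runs an optimal algorithm on $f+u/2$ and then on $f-u/2$, for $n$ samples each, simulating responses as before. For every $\bar u$, let $E$ be the event that both runs stop and return $G_\epsilon(f)$.

If $\|u\|\le1$, both functions are in the neighborhood of $f$. Then $\mathbb P_u(E)\ge0.8$, and likewise for $-u$, which gives (T1).

If $\|u\|\ge24$, some pair has
$$|D_{u/2}(x,x')|\ge12\Delta_f(x,x')>3\Delta_f(x,x')+4\Delta_+.$$
By Lemma 1, $G_\epsilon(f)$ is the wrong answer for one of the runs, which gives (T2). Apply Theorem 6 with size $2n$. ∎

### D.2 Upper Bound

*Proof of Theorem 4.* With probability at least $1-\delta$, every median at an active pair is accurate to $\gamma_t$. On this event, a point is rejected only if one of its differences is negative. It is returned only if all of them are positive. So the output is correct.

Let $(x,x')\in\mathcal A_t$. As before, $|D_f(x,x')|\le4\gamma_t$, and so $D_f(x,x_*)\le D_f(x,x')\le4\gamma_t$. Since $x$ has not been rejected, the pair $(x,x_*)$ is either still active or was removed as positive. In both cases $D_f(x,x_*)\ge-4\gamma_t$. Thus $\Delta_f\le4\gamma_t$ on $\mathcal A_t$. There are at most $J$ rounds, and each costs at most $r_JN_\epsilon(\Delta_f/4)$. ∎

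## E Proof of Theorem 5

### E.1 Upper bounds

We give an estimator that works for every $\theta\in\mathbb R^{mk}$. Sample $(j,v')$ with $v'$ uniform in $V$, and let $y$ be the response. Put $\mu_j=\|\theta_j\|_2^2+\sigma^2$. Four-wise independence gives
$$\mathbb Ey^2=\mu_j,\qquad\mathbb Ey^4\le3\mu_j^2,\qquad\mathbb E\langle v,v'\rangle^4\le3k^2.$$
So $\langle v,v'\rangle y$ has mean $f_\theta(j,v)$. By Cauchy–Schwarz, its second moment is at most $3k\mu_j$. Let $r=\lceil8\log(200|\mathcal X|)\rceil$.

1. In each block, let $\hat\mu_j$ be the median of $r$ averages of $32$ squared responses. By Chebyshev's inequality, each average is at least $\mu_j/2$ with probability at least $3/4$.
2. In block $j$, draw $r$ fresh batches of size $\lceil384k\hat\mu_j/\beta^2\rceil$. Estimate each $f_\theta(j,v)$ by the median of the batch averages of $\langle v,v'\rangle y$. If $\hat\mu_j\ge\mu_j/2$, each average is accurate to $\beta/4$ with probability at least $3/4$.

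By a union bound, all estimates are accurate to $\beta/4$ with probability at least $0.99$. In that case $\{\hat f\ge\alpha-\beta/2\}$ is a correct answer. A median of nonnegative numbers is at most twice their mean, so $\mathbb E\hat\mu_j\le2\mu_j$. The expected number of samples is therefore at most
$$CL\,(m+k\|\theta\|_2^2+mk\sigma^2).$$
Markov's inequality gives both upper bounds in part 1, after truncating the procedure in the case of $N$. For part 3, apply the estimator to $f-g$ and add $g$ back.

### E.2 Lower bounds

Take a PAC-$0.05$ algorithm that stops within $n$ samples with probability at least $0.95$ on $\mathcal U(0)$. Form its test as in Appendix C.1, and let $n_j$ count the test's samples in block $j$.

Fix $j$. Let $\xi=f_\theta$, where $\theta_j\sim\mathcal N(0,\nu I_k/k)$ and the other blocks are zero. We take either $\nu=0$ or $\nu=c_0R^2/L$. For a small absolute constant $c_0$, Markov's inequality and a Gaussian union bound give $\|\theta_j\|_2\le R/2$ and $\|\xi\|_\infty\le1/50$ with probability at least $0.99$. On that event, $\xi\in\frac12\mathcal F$ and $\|\xi\|\le1$.

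For $v\in V$, let $\bar u$ be the function with parameter $v/(2k)$ in block $j$ and zero elsewhere. Then $\bar u\in\frac12\mathcal F$ and $\|\bar u\|=25$. Let $\mathbb P_0$ and $\mathbb P_\pm$ be the laws of the record under $\xi$ and $\xi\pm\bar u$, with $\xi$ integrated out. For the event $E$ attached to $\bar u$, (T1) and (T2) give $\mathbb P_0(E)\ge0.44$ and $\mathbb P_+(E)\le0.06$.

Let $\Phi$ be the $n_j\times k$ matrix of vectors sampled in block $j$, and let $y$ be their responses. Put
$$G=\tfrac\nu k\Phi\Phi^\top+\sigma^2I,\qquad a=\frac{\Phi v}{2k},\qquad I_v=a^\top G^{-1}a.$$
Each location is a function of the earlier record. Integrating the likelihood over the Gaussian prior therefore gives
$$\frac{d\mathbb P_\pm}{d\mathbb P_0}=\exp\big(\pm a^\top G^{-1}y-I_v/2\big).$$
The geometric mean of these two ratios is $e^{-I_v/2}$. By Cauchy–Schwarz,
$$\mathbb E_0[\mathbf 1_Ee^{-I_v/2}]\le\sqrt{\mathbb P_+(E)\,\mathbb P_-(E)}\le0.25.$$
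Subtracting this from $\mathbb P_0(E)$ gives
$$\mathbb E_0[1-e^{-I_v/2}]\ge0.19.\tag{4}$$

The law $\mathbb P_0$ does not depend on $v$, so we may average over $v$. The average of $vv^\top$ is $I_k$, and the $n_j$ eigenvalues of $\Phi\Phi^\top$ have mean $k$. By concavity,
$$\operatorname{avg}_vI_v=\frac{\operatorname{tr}(G^{-1}\Phi\Phi^\top)}{4k^2}\le\frac{n_j}{4k(\nu+\sigma^2)}.$$
Also $1-e^{-I_v/2}\le\min\{n_j,I_v/2\}$. So (4) yields
$$\mathbb E_0n_j\ge c\,(1+k\nu+k\sigma^2).\tag{5}$$

With $\nu=0$, the law $\mathbb P_0$ is the same for every $j$. Summing (5) gives $n\ge c(m+mk\sigma^2)$. With $\nu=c_0R^2/L$, a single block gives $n\ge ckR^2/L$. This proves part 1.

If the locations do not depend on the responses, let the test continue along the same sequence of locations after the algorithm stops. Then the law of $(n_1,\dots,n_m)$ does not depend on $\xi$. We may sum (5) over $j$ with $\nu=c_0R^2/L$, which proves part 2. ∎

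### E.3 Regularized MELK

Every design in this example has $\operatorname{tr}A(\lambda)=k$, and the uniform design has $A=I/m$. With regularization $\gamma$, the first-round design value of MELK therefore satisfies
$$\psi:=\min_\lambda\max_x\|\phi(x)\|^2_{(A(\lambda)+\gamma I)^{-1}}\ge\min_\lambda\frac{\operatorname{tr}(A(\lambda)+\gamma I)^{-1}}m\ge\frac{mk}{1+m\gamma}.$$
The bias term in its guarantee for norm bound $R$ is at least $R\sqrt{\gamma\psi}\ge\sqrt{m\gamma/(1+m\gamma)}$. For this to be below the tolerance we need $m\gamma\le1$. Then $\psi\ge mk/2$, and the first round draws $\Omega(mk(1+\sigma^2))$ samples.
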